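# A Fourth-Root Barrier for Generalized Vehicle Routing with Moving Depots

Claude

*Autonomous unpublished manuscript*

**Abstract:** Seth, Klabjan and Ferreira analyze tour partitioning for a vehicle of capacity $q$ that serves $K$ groups of locations and may have to wait for moving depots. Their guarantee contains a factor $\Delta$, which bounds the slowness of the depots relative to the vehicle. We show that, unless P = NP, no polynomial algorithm achieves a ratio below $c\min\{q^{1/2},\Delta^{1/4}\}$, where $c>0$ is an absolute constant. This holds on a line with at most two nodes per group. For groups of bounded size, we match the bound up to a factor $O(\log^3 2q)$, with arbitrary metrics and load-dependent reloading costs. For such groups, the best approximation exponent in terms of $K$ alone is $1/3$, unless P = NP.

**Keywords:** vehicle routing, moving depots, worst-case analysis, hardness of approximation, necklace splitting

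## 1 Introduction

In printed circuit board assembly, a placement head collects components from a feeder and delivers them to the board. The feeder can move while the head is away, but a slow feeder keeps the head waiting. Seth, Klabjan and Ferreira [18] model this by charging each trip the larger of its travel time and the repositioning time of the depots. The latter depends on the first and last nodes of the trip and is at most $\Delta$ times their distance.

Their iterated tour partitioning (ITP) heuristic optimally splits a shortest generalized traveling salesman (GTSP) tour. Its guarantee depends on the instance and contains a term linear in $\Delta$ [18, Theorem C.3]. For groups of one node it is $O(K/q+\Delta)$. The tightness examples in [18] have no waiting costs, so they leave open how much of the factor $\Delta$ is necessary.

### 1.1 Contributions and Outline

We obtain three lower bounds.

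- The ITP heuristic itself can lose a factor $\Delta/4$.
- An analysis whose lower bound ignores waiting, as in [18], cannot prove a ratio below $\sqrt{\Delta}/2$ for all instances, whatever the algorithm.
- Unless P = NP, every polynomial algorithm loses $\Omega(\min\{q^{1/2},\Delta^{1/4}\})$, even with groups of at most two nodes and an optimal GTSP tour at hand.

The third bound is the main result. We show that its exponents are correct by giving, for groups of at most $m$ nodes, a polynomial algorithm with ratio

$$O\big(m^2\min\{q^{1/2},\Delta^{1/4},K^{1/3}\}\log^3(2mq)\big).$$

Both results treat pairs of nodes with a small waiting cost as a scarce resource. The pairs used by a solution form a matching on the groups. An algorithm must either sacrifice about a $1/T$ fraction of the pairs or accept local imbalances of about $T$ pairs. A missing pair can make a trip $\sqrt\Delta$ times more expensive, and $\sqrt\Delta/T$ equals $T$ at $T=\Delta^{1/4}$.

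Section 2 states the problem. Section 3 proves the lower bounds and then their tightness.

### 1.2 Literature Review

The worst-case analysis of tour partitioning goes back to Haimovich and Rinnooy Kan [13], Altinkemer and Gavish [3], and Li and Simchi-Levi [15]. Better constants have since been obtained for one depot [5] and for several depots [6]. Vehicles of different speeds are treated in [10, 16]. The depots are stationary in all of these papers. We know of no published improvement on [18] for its waiting-cost model, nor of a published hardness result in terms of $\Delta$.

Our reduction starts from a theorem of Petrank [17]. It encodes binary choices by even cycles, a standard device [7]. Our algorithm selects nodes by thresholding a linear program, as Slavík [19] does for the GTSP.

Grandoni and Zenklusen [11] patch matchings along alternating paths to meet two budgets. Alon's necklace theorem [1] has been used to balance colors in matchings by Arman, Rödl and Sales [4] and by Hogan, Scott and Tsarev [14]. Our Lemma 3 adapts the necklace halving algorithm of Alon and Graur [2] to weighted colors and arbitrary fractional matchings.

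## 2 Problem Statement

### 2.1 The Partial-load Model with Waiting Cost

The node set $X$ is partitioned into a family $\mathcal G$ of $K\ge q$ groups, each with at most $m$ nodes. The group of node $v$ is $g(v)$. We are given symmetric direct costs $d$, symmetric indirect costs $r^h$ for reloading $h\le q$ items, and special costs $s$. All costs are nonnegative and rational. For some $\Delta\ge1$ they satisfy

$$d_{ii}=0,\qquad d_{ij}\le d_{ik}+d_{kj},\qquad s_{ij}\le\Delta d_{ij},\tag{1}$$

$$d_{ij}\le r^h_{ij}\le r^h_{ik}+d_{kj},\qquad r^h_{ij}\le r^{h+1}_{ij}.\tag{2}$$

These are assumptions (5)–(8) and (11) of [18]. We omit the notational convention $r_{ii}=0$, which together with (2) would force $r=d$. If the diagonal is unspecified, $r^h_{ii}=\min_{j\ne i}(r^h_{ij}+d_{ij})$ satisfies (2).

A *segment* is a sequence of at most $q$ nodes. Its first and last nodes are its *ends*, and a segment with one node is a *single*. We write $\ell(\cdot)$ for the direct length of a sequence or walk. A *tour* $R$ is a cyclic sequence of segments $P_t$, with ends $a_t,b_t$, that visits exactly one node of each group. Its cost is

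$$C(R)=\sum_t\Big(r^{|P_t|}_{b_{t-1},a_t}+\max\{\ell(P_t),s_{a_t,b_t}\}\Big).$$

Let $R^*$ be an optimal tour, and let $C_0^*$ be the optimal cost when $s$ is replaced by zero.

### 2.2 Operations on Segments

Put $\rho^h_v=r^h_{vv}$. By (2),

$$|r^h_{uv}-\rho^h_v|\le d_{uv},\qquad |\rho^h_u-\rho^h_v|\le 2d_{uv}.\tag{3}$$

For a segment $P$ from $a$ to $b$, define $c(P)=\rho_a^{|P|}+\ell(P)+s_{ab}$. Since $\rho^h_v\le2r^h_{uv}$, every tour satisfies

$$\sum_{P\in R}c(P)\le2C(R),\qquad \ell(R)\le C(R).\tag{4}$$

A family of segments is a *cover* if it meets every group and the ends of its non-single segments lie in pairwise different groups. Groups may otherwise be repeated.

**Lemma 1** Given a cover $\mathcal P$ and a closed walk $\Gamma$ meeting each of its segments, we can construct a tour of cost at most $4\sum_{P\in\mathcal P}c(P)+\ell(\Gamma)$.

**Proof:** Extend $\Gamma$ through all first nodes by detours of total length at most $2\sum\ell(P)$. Delete interior nodes and singles until every group occurs once. No value $c(P)$ increases. Order the segments along the extended walk. By (3),

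$$r^h_{b_{t-1},a_t}\le\rho^h_{a_t}+\ell(P_{t-1})+d_{a_{t-1},a_t}.$$

Summing over $t$ gives the bound. $\square$

**Lemma 2** Let $P$ consist of at most $h\le q$ nodes from different groups, and let $v\in P$. The nodes of $P$ can be rearranged into segments of total $c$-value at most $6\sqrt\Delta(\rho^h_v+\ell(P))$.

**Proof:** If $|P|\le\sqrt\Delta$, use singles. Each costs at most $\rho^h_v+2\ell(P)$. Otherwise, close $P$ into a cycle and delete its shortest edge. The new segment has length at most $2\ell(P)$ and special cost at most $2\Delta\ell(P)/|P|\le2\sqrt\Delta\,\ell(P)$. Now apply (3). $\square$

## 3 Analysis of the Waiting-Cost Problem

### 3.1 Limits of Tour Partitioning

**Theorem A.1** Every instance satisfies $C(R^*)\le49\sqrt\Delta\,C_0^*$. For each $q\ge3$, there are instances with $m=1$ in which

1. $\Delta=q$ and the ITP heuristic of [18] has ratio at least $\Delta/4$;
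2. $\Delta=q^2$ and $C(R^*)\ge\frac12\sqrt\Delta\,C_0^*$.

**Proof:** For the first claim, apply Lemma 2 to the segments of a tour attaining $C_0^*$. Then use (4) with $s=0$, followed by Lemma 1.

For the examples, place $K\ge2q$ nodes at unit spacing on a circle, where $q$ divides $K$. Let $d$ be arc distance, $r^h=d+q$ and $s=\Delta d$. The unique optimal GTSP tour follows the circle.

Let $\Delta=q$. A segment of $k$ consecutive nodes contributes $q+1+\Delta(k-1)\ge qk$, so ITP pays at least $qK$. Visiting each run of $q$ nodes in the order $1,3,4,\dots,q,2$ costs at most $4q$ per run, or $4K$ in total.

Let $\Delta=q^2$. A single contributes at least $q$, and any other segment contributes at least $q^2$. Thus $C(R^*)\ge qK$, whereas $C_0^*\le2K$. $\square$

### 3.2 A Lower Bound for All Polynomial Algorithms

We use the following theorem of Petrank [17] on bounded three-dimensional matching. There are constants $\beta$ and $\gamma>0$ for which this problem is NP-hard. The input consists of $3n$ elements and a family of triples, with each element $\omega$ in $\beta_\omega\in[1,\beta]$ triples. One must distinguish *yes-instances*, which have $n$ disjoint triples, from *no-instances*, which have at most $(1-\gamma)n$.

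**Theorem A.2** There is an absolute constant $c>0$ such that the following hold unless P = NP.

1. For any fixed $q$ and $\Delta$, no polynomial algorithm has ratio below $c\min\{q^{1/2},\Delta^{1/4}\}$.
2. If $q$ and $\Delta$ are part of the input, no polynomial algorithm has ratio $K^{1/3-\varepsilon}$ for any fixed $\varepsilon>0$.

Both statements hold with $m=2$, with $d$ the distance on a line, and with $s=\Delta d$.

**Proof:** Put $h=\min\{q,\lfloor\sqrt\Delta\rfloor\}$ and $T=\lfloor\sqrt h\rfloor$. Taking $c<1/2$, we may assume $h\ge4$.

*Construction.* Each element $\omega$ has two *zones*, $\omega^+$ and $\omega^-$. A zone consists of $T$ consecutive *cells*, and a cell is a run of consecutive integer points. Neighboring zones are at distance $hT$.

Every cell of $\omega^+$ or $\omega^-$ contains $\beta_\omega$ points called *sites*, one for each triple containing $\omega$. Its other points are *fillers*. A cell of $\omega^+$ has $h-2$ fillers, and a cell of $\omega^-$ has $(\beta_\omega-1)(h-2)$ fillers. A cell has length at most $\beta h$, so the whole instance has length $O(nhT)$.

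A filler carries one node, which forms its own group. A site carries two nodes. Each triple owns $3T$ sites in plus zones and $3T$ sites in minus zones. List these cyclically with alternating signs. For every two neighbors in the list, form a group with one node from each.

The groups of a triple are thus the vertices of a cycle of length $6T$, and its sites are the edges. The two perfect matchings of this cycle are its plus sites and its minus sites.

Let $N=T\sum_\omega\beta_\omega$. There are $2N$ groups on the cycles and $(h-2)N$ fillers, so $K=hN$. Set

$$s=\Delta d,\qquad r^k=d+h\quad(k\le h),\qquad r^k=d+kh\quad(h<k\le q).$$

Conditions (1) and (2) hold.

*Yes-instances.* Select the plus sites of $n$ disjoint triples and the minus sites of all other triples. Each cell of $\omega^+$ has one selected site, and each cell of $\omega^-$ has $\beta_\omega-1$.

For each selected site, form a segment that starts at one of its nodes, sweeps $h-2$ fillers of the cell, and ends at its other node. Every group is served once. Each segment has length at most $2\beta h$ and special cost zero. Taking the segments from left to right gives

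$$C(R^*)\le c_1nhT\tag{5}$$

for an absolute constant $c_1$.

*No-instances.* Consider any tour $R$, and share each term of $C(R)$ equally among the nodes of its segment. Call a segment *closed* if it has between $2$ and $h$ nodes and both ends are at the same site.

Any other segment is a single, has more than $h$ nodes, or has at most $h$ nodes and special cost at least $\Delta\ge h^2$. In each case its nodes pay at least $h\ge T^2$ apiece. The nodes of a closed segment that meets two zones pay at least $T$ apiece.

The sites at which closed segments end form a matching in the cycles, say of size $N-\delta$. At least $h\delta$ groups are served outside closed segments. Hence

$$C(R)\ge\delta hT^2.\tag{6}$$

At most $\delta$ cycles are not perfectly matched. Let $\mathcal S$ be the family of triples whose plus sites all belong to the matching. Call $\omega$ *unbalanced* if the cycles of all its triples are perfectly matched and it lies in $k\ne1$ members of $\mathcal S$.

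For such an element, $\omega^+$ contains $kT$ sites of the matching and $\omega^-$ contains $(\beta_\omega-k)T$. Consider $\omega^+$ if $k=0$, and $\omega^-$ if $k\ge2$. At least $T(h-2)$ fillers of this zone are not served by closed segments ending in the zone. Each of them pays at least $T$. If there are $\mu$ unbalanced elements, then

$$C(R)\ge\mu hT^2/2.\tag{7}$$

All but at most $\mu+3\delta$ elements lie in exactly one member of $\mathcal S$. Delete from $\mathcal S$ every triple containing an exceptional element. The remaining triples are disjoint and miss at most $(1+3\beta)(\mu+3\delta)$ elements. This number is at least $3\gamma n$. By (6) and (7),

$$C(R)\ge\tfrac15(\mu+3\delta)hT^2\ge c_2nhT^2$$

for an absolute constant $c_2>0$.

Comparison with (5) gives a gap of $(c_2/c_1)T$ and proves the first statement. For the second, take $T=n^t$, $q=T^2$ and $\Delta=T^4$, with $t$ a large integer constant. The reduction remains polynomial and $K=O(n^{3t+1})$. The gap $\Omega(n^t)$ eventually exceeds $K^{1/3-\varepsilon}$ if $(3t+1)\varepsilon>1/3$. $\square$

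The difficulty of these instances is caused by waiting. An optimal GTSP tour is found by enumerating the intervals that meet every group. Without waiting costs, cutting that tour into segments of $h$ nodes costs $O(K)$, while every tour costs at least $K$. Moreover, if $q\le\sqrt\Delta$, the indirect cost is simply $d+q$ for every load.

### 3.3 Tightness of the Bound

**Theorem B** A deterministic polynomial algorithm finds a tour $R^H$ with

$$C(R^H)\le O\big(m^2\min\{q^{1/2},\Delta^{1/4},K^{1/3}\}\log^3(2mq)\big)\,C(R^*).$$

We first prove a rounding lemma and then describe and analyze the heuristic. We use the standard facts that separation over the matching polytope, and decomposition of one of its points into at most $|E|+1$ matchings, take polynomial time [12].

#### 3.3.1 Rounding a Colored Matching

**Lemma 3** Let $x$ belong to the matching polytope of a multigraph with edge set $E$. Each edge has a nonnegative cost, a size $\sigma_e\in[1,2]$, and a color. Each color $W$ has a weight $p_W\ge0$. Suppose that $\sigma_W(x):=\sum_{e\in W}\sigma_ex_e\le S$ for every $W$, where $S\ge2$. In polynomial time we can find a matching $M$, of cost at most that of $x$, such that

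$$\delta_W:=\sigma_W(x)-\sigma_W(M)\ge0,\qquad \sum_Wp_W\delta_W=O(\log S)\sum_Wp_W.$$

**Proof:** Discard colors of weight zero and round the other weights up to powers of two. Give each edge the weight of its color.

*Two matchings.* First let $x$ be the average of matchings $M_1$ and $M_2$. Duplicate their common edges. Their union consists of alternating paths and cycles, and each color has at most $2S$ edges.

We maintain a parameter $t\in[0,1]$ for each component, initially $1/2$. Its $M_1$-edges have value $t$ and its $M_2$-edges have value $1-t$. A component and its edges are *open* if $0<t<1$. We use two operations.

- *Deletion* removes an edge. The resulting components inherit $t$. One color total falls by at most $2$, and the cost does not increase.
- *Balancing* minimizes cost over the open parameters while fixing all color totals. If the open edges have at most $k$ colors, a basic optimal solution leaves at most $k$ open components.

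Process the distinct weights $p$ in increasing order. Let $k_p$ be the number of colors of weight at least $p$. When $p$ is reached, no lighter edge is open. Balance, so that at most $k_p$ components are open.

Suppose that $\nu>0$ open edges have weight $p$, and put $f=\lceil\nu/(2k_p)\rceil$. List these edges in order along each open component, and delete those in positions $1,f+1,2f+1,\dots$. This makes at most $\nu/f+k_p\le3k_p$ deletions. Each resulting open component contains fewer than $\nu/(2k_p)$ edges of weight $p$. After another balancing, at most $\nu/2$ such edges are open.

Initially $\nu\le2Sk_p$, and all these edges are deleted once $\nu\le2k_p$. Thus $O(\log S)$ rounds suffice for weight $p$. The total weighted loss is

$$O(\log S)\sum_ppk_p=O(\log S)\sum_Wp_W.$$

At the end every parameter is integral, and the edges of value one form a matching.

*General case.* Decompose $x$ into at most $|E|+1$ matchings. Let $L$ be the least integer with $2^L\ge2|E|(|E|+1)$. Round the coefficients down to multiples of $2^{-L}$. Each color loses at most one unit. After padding with empty matchings, we have an average of $2^L$ matchings.

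Given an average of $2^l$ matchings, pair them and put the pairs in $2^{l-1}$ disjoint copies of the graph. Apply the first case to the union of the copies, where the color totals are at most $2^{l-1}S$. We obtain $2^{l-1}$ matchings. Their average has weighted loss $O(2^{-l}(l+\log S))\sum_Wp_W$. Summing over $l=L,\dots,1$ completes the proof. $\square$

#### 3.3.2 Description of the Heuristic

We guess a node $o$ of $R^*$, the number $N$ of its segments with at least three nodes, and its largest load. That load replaces $q$. We also guess a number $B>0$ with $B\ge C(R^*)$, and we bound all costs in terms of $B$. With data scaled to integers, polynomially many powers of two suffice for $B$, including a small negative power when $C(R^*)=0$. The algorithm returns the best tour over all guesses.

Delete the nodes farther than $B/2$ from $o$. By (3) and (4), $R^*$ survives, and

$$d_{uv}\le B,\qquad\rho^q_v\le4B\tag{8}$$

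for all remaining nodes. Define

$$T=\max\big\{4,\lceil\min\{q^{1/2},\Delta^{1/4},K^{1/3}\}\rceil\big\},\qquad\lambda=\lceil\log_2(8mq)\rceil,\qquad A=c_0m^2\lambda^3,$$

where $c_0$ is a large absolute integer constant fixed below.

A *carrier* is a tuple $e=(a,b,v,h)$ with $g(a)\ne g(b)$ and $3\le h\le q$. It represents a segment with ends $a,b$ that passes through $v$. We say that $e$ is *at* $v$. Its capacity and cost are

$$k_e=h-2,\qquad c_e=s_{ab}+d_{av}+d_{vb}+\rho^h_v.$$

Regard $e$ as an edge joining $g(a)$ and $g(b)$ in a multigraph on $\mathcal G$.

We use nonnegative variables $x_e$ for carriers, $u_v$ for nodes, and $w_f$ for pairs of nodes. Write $y_v=\sum_{e\text{ at }v}k_ex_e$, and let $\deg_x(G)$ be the total value of the carriers incident to $G$. The constraints are

$$x\text{ is in the matching polytope},\qquad\sum_ex_e=N,\tag{9}$$

$$\sum_{v\in G}(y_v+u_v)=1,\qquad\deg_x(G)\le\sum_{v\in G}u_v\qquad(G\in\mathcal G),\tag{10}$$

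$$\sum_{f:\,|f\cap X'|=1}w_f\ge y_v+u_v\qquad(v\in X'\subseteq X\setminus\{o\}),\tag{11}$$

$$\sum_fd_fw_f\le B,\qquad\sum_ec_ex_e+\sum_v\rho^1_vu_v\le10B.\tag{12}$$

To see feasibility, take each segment $P$ of $R^*$ with $h\ge3$ nodes and ends $a,b$. Give value $1/(h-2)$ to $(a,b,v,h)$ for each interior node $v$. Put $u_v=1$ at the ends of all segments, and let $w$ count the edges of $R^*$. By (3), the carriers of $P$ contribute at most $3c(P)$, and its ends contribute at most $2c(P)$. Thus (12) follows from (4). The other constraints are immediate.

The heuristic has the following steps, specified in Section 3.3.3.

1. Solve (9)–(12).
2. Serve as singles the groups that have a node with a large value $u_v$.
3. If $N<AT$, finish with a minimum-cost matching and further singles.
4. Otherwise, color the carriers by location and round them by Lemma 3. Assign groups to the resulting carriers, and serve the rejected groups separately.
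5. Join the segments by Lemma 1.

#### 3.3.3 Approximation Ratio

**Proof of Theorem B:** We construct a cover and a closed walk meeting its segments, with total $c$-value and length $O(m^2\lambda^3TB)$. Lemma 1 then proves the theorem.

A minimum spanning tree on a set of terminals costs at most twice the value of the undirected cut relaxation for their Steiner tree [9]. Apply this to $w/\theta$. For every $\theta>0$ we obtain

$$\text{a closed walk through }\{v:y_v+u_v\ge\theta\}\text{ of length at most }4B/\theta.\tag{13}$$

Let $\Gamma$ be this walk for $\theta=1/(2mT)$. In each group choose a *representative* with $y_v+u_v\ge1/m$. Let $\Gamma_0$ be a closed walk of length at most $4mB$ through the representatives.

A group is *cheap* if it has a node with $u_v\ge1/(2mT)$. Serve each cheap group by a single at such a node, at total cost at most $20mTB$. Every other group satisfies

$$\deg_x(G)\le\sum_{v\in G}u_v\le\frac1{2T}.\tag{14}$$

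We use the following construction twice. Given a matching of $t$ carriers and at most $t(q-2)$ groups, list the representatives of these groups along $\Gamma_0$. Cut the list into at most $t$ runs of at most $q-2$ nodes, and put each run between the ends of a different carrier. By (8), these segments cost at most

$$\sum s_{ab}+6tB+4mB.\tag{15}$$

**Case 1: $N<AT$.** Find a matching of $N$ carriers minimizing $\sum s_{ab}$. Comparison with $R^*$ shows that this sum is at most $B$. Let $\mathcal U$ be the family of groups not yet served as singles. By (9), (10) and (14), initially $|\mathcal U|\le2qN$.

Suppose $k=|\mathcal U|-N(q-2)>0$. At least $k$ groups of $\mathcal U$ occur at ends of segments in $R^*$. The values $\rho^1_v$ of these ends sum to at most $4B$. On the nodes of the groups in $\mathcal U$, consider the metric $d_{uv}+\rho^1_u+\rho^1_v$ for $u\ne v$. It contains a tree on $k$ nodes of length at most $9B$.

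Garg's 2-approximation for the minimum tree on $k$ nodes [8] finds such a tree of length at most $18B$. Serve its nodes as singles and splice the doubled tree into $\Gamma$. By (8), this costs $O(B)$. It removes at least $k/m$ groups from $\mathcal U$.

After $O(m\log(qAT))=O(m\lambda)$ repetitions, we have $|\mathcal U|\le N(q-2)$. Construction (15) completes the cover at cost $O(ATB)$.

**Case 2: $N\ge AT$.**

*Windows.* A carrier has class $i$ if $2^i\le k_e<2^{i+1}$. Let $y_{v,i}$ be the contribution of class $i$ to $y_v$. For $j\ge0$ with $2^j\le T$, put

$$V_{ij}=\{v:2^{-j-1}<y_{v,i}\le2^{-j}\}.$$

Each index takes at most $\lambda$ values. Order $V_{ij}$ along a closed walk of length at most $2^{j+3}B$, given by (13). Cut it into *full windows* of $2^iT$ nodes and at most one *short window* with fewer nodes. A window $W\subseteq V_{ij}$ owns the class-$i$ carriers at its nodes. Put

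$$Y_W=\sum_{v\in W}y_{v,i}\le2^{i-j}T.$$

Any value $y_{v,i}$ not represented in a window is less than $1/T$.

*Prices.* For a representative $v$, let $h(v)\le q$ be a power of two minimizing $\rho^h_v/h$, and let $\phi_v$ be the minimum. Then $\phi_v\le\rho^1_v$. Rounding the load of a carrier down to a power of two shows that $k_e\phi_v\le2c_e$ for every carrier $e$ at $v$. Hence (12) gives $\sum_v\phi_v\le20mB$.

Assign each group a price $\pi_G$ by the first applicable rule.

1. A cheap group has price zero.
2. A group with a node in a short window is *loose*.
3. A group whose representative has $h(v)\le T^2$ is *simple*. Its price is $\rho^1_v\le T^2\phi_v$.
4. For each $h>T^2$, list the remaining representatives with $h(v)=h$ along $\Gamma_0$. Cut off *blocks* of exactly $hT$ nodes, and declare the fewer than $hT$ leftover groups loose. Each group in a block $Z$ has price $T\Phi_Z/h$, where $\Phi_Z=\ell(Z)+\sum_{v\in Z}\phi_v$.

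Every loose group has price $TB/q$. Summing geometric series shows that there are at most $4\lambda qT$ loose groups. Therefore

$$\sum_Z\Phi_Z=O(m\lambda B),\qquad\pi(\mathcal G)=O(m\lambda T^2B).\tag{16}$$

*Rounding.* Make a *regular* copy of every carrier owned by a window $W\subseteq V_{ij}$. It has color $W$, size $k_e/2^i$ and value $(1-A/N)x_e$. Also make a *spare* copy of every carrier, with color $0$, size $1$ and value $(A/N)x_e$. These values lie in the matching polytope, and every color total is at most $AT$.

Give both copies the cost $\tilde c_e=c_e+\pi_{g(a)}+\pi_{g(b)}$. A full window has weight $p_W=\frac1T\sum_{v\in W}\pi_{g(v)}$. Short windows and color $0$ have weight $TB$. Each node lies in at most $\lambda$ windows, so the weights sum to $O(m^2\lambda^2TB)$.

Put $\Lambda=m^2\lambda^2\log_2(AT)$. By (12), (14) and (16), Lemma 3 gives a matching $M$ with

$$\tilde c(M)\le10B+\frac{\pi(\mathcal G)}{2T}=O(m\lambda TB),\qquad TB\delta_0+\sum_Wp_W\delta_W=O(\Lambda TB).\tag{17}$$

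It contains $A-\delta_0$ spare carriers. The total capacity $Q_W$ of its carriers of color $W$ is an integer satisfying

$$(1-1/T)Y_W-2^i\delta_W\le Q_W\le Y_W.$$

*Assignment.* Each group must either be assigned to a window containing one of its nodes or be rejected at its price. Window $W$ accepts at most $Q_W$ groups. This is a transportation problem, so it has an integral optimum. Let $U$ be the rejected family in that optimum.

To bound its price, let each $v\in W$ assign the fraction $y_{v,i}Q_W/Y_W$ of its group to $W$. By (10) and (14), the rejected fraction of a group $G$ that is not cheap is at most

$$\frac{m\lambda+2}{T}+\sum_W\sum_{v\in G\cap W}\frac{2^iy_{v,i}}{Y_W}\,\delta_W.$$

In a full window, $2^iy_{v,i}/Y_W\le2/T$. Its terms therefore have total price at most $2p_W\delta_W$. In a short window, the terms sum to $2^i\delta_W\le q\delta_W$ and all prices are at most $TB/q$. Their total price is at most $p_W\delta_W$. Thus (16) and (17) give

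$$\pi(U)+TB\delta_0\le c_3\Lambda TB,\tag{18}$$

where $c_3$ is absolute and independent of $c_0$. Since $\log_2(AT)\le\log_2c_0+6\lambda$, we can fix $c_0$ so that $A\ge4c_3\Lambda$.

*Assigned groups.* Distribute the nodes assigned to $W$ among its carriers in $M$, respecting capacities and discarding unused carriers. For a carrier $e$, visit $a$, then its assigned nodes in window order, and then $b$. By (3), this segment has $c$-value at most $3c_e+3\ell(W)$.

A window in $V_{ij}$ has at most $2^{-j}T$ carriers in $M$. The lengths of the windows in $V_{ij}$ sum to at most $2^{j+3}B$. All these segments together therefore cost at most $3\tilde c(M)+24\lambda^2TB$.

*Rejected simple and loose groups.* Serve the simple groups by singles at their representatives, at cost at most $\pi(U)$. By (18), at most $c_3\Lambda q\le3c_3\Lambda(q-2)$ loose groups are rejected. There are $A-\delta_0\ge3c_3\Lambda$ spare carriers. Construction (15) serves these groups at cost $O(\tilde c(M)+AB)$.

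*Rejected groups in blocks.* Let $D$ be the family of groups at the ends of the non-single segments built so far. These groups are already served, and $\pi(D)\le\tilde c(M)$. Consider a block $Z$ with parameter $h$, identifying its nodes with their groups. Its existence implies $q>T^2$ and $K>T^3$. The definition of $T$ then gives $\Delta\le T^4$.

Suppose first that $|Z\cap D|\ge hT/2$. Cut $Z$ into $T$ runs of $h$ nodes. By (3), every node of a run $Z'$ has $\rho^h$-value at most $\sum_{v\in Z'}\phi_v+2\ell(Z')$. Apply Lemma 2 to the rejected nodes of each run that lie outside $D$. The total cost is $O(T^2\Phi_Z)=O(\pi(Z\cap D))$.

Otherwise, $Z\setminus D$ contains $hT/4$ disjoint pairs of successive nodes, of total length at most $\ell(Z)$. At least $hT/8\ge2T$ of them have length at most $8\ell(Z)/(hT)$. The special cost of each such pair is at most

$$\frac{8\Delta\ell(Z)}{hT}\le8T\ell(Z).$$

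Use these pairs as the ends of $\lceil|Z\cap U|/(h-2)\rceil\le2T$ segments, each visiting at most $h-2$ rejected nodes in block order. Each segment has length at most $3\ell(Z)$ and reloading term at most $\Phi_Z+2\ell(Z)$. It therefore costs $O(T\Phi_Z)$. The total for the block is

$$O\big(T\Phi_Z(1+|Z\cap U|/h)\big)=O\big(T\Phi_Z+\pi(Z\cap U)\big).$$

In both situations the new ends lie in $Z\setminus D$, and the blocks are disjoint. We have therefore constructed a cover, each segment of which meets $\Gamma$. By (16)–(18), its total $c$-value is $O(m^2\lambda^3TB)$. Finally, $\ell(\Gamma)\le8mTB$. $\square$

Theorems A.2 and B together give the following.

**Theorem C** Fix $m\ge2$ and assume P $\ne$ NP. For given $q$ and $\Delta$, the best polynomial-time approximation ratio lies between

$$\Omega\big(\min\{q^{1/2},\Delta^{1/4}\}\big)\quad\text{and}\quad O\big(\min\{q^{1/2},\Delta^{1/4}\}\log^32q\big).$$

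For unrestricted $q$ and $\Delta$, ratio $O(K^{1/3}\log^32K)$ is attainable, while $K^{1/3-\varepsilon}$ is unattainable for every fixed $\varepsilon>0$.

## 4 Conclusions

The factor $\Delta$ in the analysis of [18] reflects a real weakness of tour partitioning. For groups of bounded size, another algorithm reduces the whole approximation ratio to $\Delta^{1/4}$ times a polylogarithm of the capacity. The exponent cannot be lowered unless P = NP.

We have not determined whether the logarithmic factors are necessary, or the best dependence on $m$. Our hard instances also use groups whose two nodes are far apart. The model permits this, although spindle alternatives on a physical machine are close together. It remains open whether a ratio independent of $\Delta$, $q$ and $K$ is possible when every group has one node.
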